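\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case bounds for the inexact gradient method\\
through a maximum principle and the law of sines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the worst-case bounds of de Klerk, Glineur and Taylor
[\emph{SIAM Journal on Optimization}, 30(3):2053--2082, 2020] for one step of the inexact gradient method on a smooth strongly convex function.
The function value bound comes from a maximum principle: a gradient step with Lipschitz constant $\rho$ multiplies the optimality gap by at most $\rho^2$.
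Under exact line search, the bounds on the gradient norm and on the distance to the minimizer are two instances of the law of sines.
No interpolation inequalities or semidefinite programming multipliers are needed.
We also treat fixed step sizes, and we extend the function value bound to open convex domains.
\end{abstract}

\section{Introduction}
We study one iteration of the gradient method for a smooth strongly convex function, when the gradient is known only up to a relative error.
De Klerk, Glineur and Taylor \cite{KGT20} bounded the effect of such an iteration on the function value, the gradient norm and the distance to the minimizer.
Their Theorem 5.1 covers exact line search, and their Theorem 5.3 covers fixed step sizes.

We prove both theorems, on their full parameter ranges, from elementary calculus and linear algebra.
The first inequality of Theorem 5.1 has a misprint in the arXiv text of \cite{KGT20}.
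We prove the intended inequality and show that its constant cannot be lowered.

\subsection*{Related work}
The proofs in \cite{KGT20} were found with the performance estimation technique of Drori and Teboulle \cite{DT14}.
They add up valid inequalities, with weights inferred from numerical solutions of semidefinite programs, and identify the remainder as a sum of squares.
For exact line search, the gradient and distance bounds each take one such identity, involving a $2\times2$ matrix multiplier whose entries contain radicals.
We know of no other proof of these two bounds.
For fixed step sizes, Gannot \cite{Gannot} recovered the distance bound by frequency-domain methods.

The function value bound originates in \cite{KGT17}, and its proof has since been shortened in two ways.
Uschmajew and Vandereycken \cite{UV22} changed the inner product to reduce it to the bound for exact gradients and a fixed step, which they quote from Taylor, Hendrickx and Glineur \cite{THG18}.
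Berg Thomsen et al.\ \cite[Theorem 1]{BT26} then simplified the proof of the quoted bound, to a weighted sum of three of the interpolation inequalities of \cite{THG17} and one square.
Together, these give the simplest earlier proof known to us.

We keep the reduction of \cite{UV22}, and replace the weighted sum by a comparison of the rates at which two functions decrease.
Comparing functions through their slopes is a familiar device for eikonal equations; a general version is due to Daniilidis and Salas \cite[Proposition 2.3]{DS21}.
What appears to be new is its application to $f$ and $f\circ T$, where $T$ is the gradient step.
We prove the case we need directly.

\subsubsection*{Outline and contributions}
There are two main ideas.
\begin{enumerate}
\item A gradient step with Lipschitz constant $\rho$ scales both lengths and gradient norms by at most $\rho$.
This accounts for the factor $\rho^2$ in function values (Lemma \ref{lem:max}).
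The argument also works on restricted domains, where the function value bound was not obtained in \cite{KGT20}.
\item The relative error and the condition number each correspond to an angle, say $\theta$ and $\varphi$.
The factor in the other two line search bounds is $\sin(\theta+\varphi)/\cos\varphi$, and one argument about triangles proves both.
\end{enumerate}
Sections \ref{sec:prelim} and \ref{sec:class} fix notation and recall a few known facts, with proofs.
Section \ref{sec:max} contains the maximum principle, and Section \ref{sec:bounds} derives the error bounds.
A worst-case example is given in Appendix \ref{app:example}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gradients and angles}
Let $\langle\cdot,\cdot\rangle$ be any inner product on $\R^n$, with norm $\|\cdot\|$, and let $g(x)$ be the corresponding gradient of a differentiable function $f$.
If $B$ is self-adjoint and positive definite, then $(u,v)\mapsto\langle u,B^{-1}v\rangle$ is another inner product.
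Its norm is $u\mapsto\|B^{-1/2}u\|$, and the gradient of $f$ with respect to it is $Bg(x)$.

We write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors.
Angles are distances on the unit sphere, so they obey the triangle inequality.
For $v\ne0$ and $0\le\alpha<\pi/2$,
\begin{equation}\label{eq:cone}
\|u-v\|\le \|v\|\sin\alpha \quad\Longrightarrow\quad u\ne0 \ \text{ and }\ \angle(u,v)\le\alpha.
\end{equation}
Indeed, squaring gives $2\langle u,v\rangle\ge\|u\|^2+\|v\|^2\cos^2\alpha\ge2\|u\|\|v\|\cos\alpha$.

\subsection{The inexact gradient method}
As in \cite{KGT20}, a tolerance $\eps\in[0,1)$ is fixed throughout.
With $g_i=g(x_i)$, one iteration is
\begin{equation}\label{eq:step}
x_1=x_0-\gamma d,\qquad\text{where}\quad \|d-g_0\|\le\eps\|g_0\|.
\end{equation}
The step size $\gamma$ is either fixed, or chosen by exact line search to minimize $f(x_0-\gamma d)$.
In the latter case $\langle g_1,d\rangle=0$.
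If $g_0=0$, then $d=0$ and all bounds for \eqref{eq:step} below are trivial, so we assume $g_0\ne0$.

\begin{lemma}[cf.\ Lemma 4.1 in \cite{UV22}]\label{lem:B}
There is a self-adjoint operator $B$ with $\|B-I\|\le\eps$ and $d=Bg_0$.
\end{lemma}
\begin{proof}
Put $\delta=\|d-g_0\|/\|g_0\|\le\eps$.
The vectors $\delta g_0$ and $d-g_0$ have equal length, so the first is mapped to the second by an operator $Q$ that is either an orthogonal reflection or the identity.
Take $B=I+\delta Q$.
\end{proof}

\section{Smooth strongly convex functions}\label{sec:class}
Let $0<\mu\le L$, and let $D\subseteq\R^n$ be open and convex.
The class $\F(D)$ consists of the differentiable $f:D\to\R$ for which $g$ is $L$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex.
When $D=\R^n$, such a function has compact sublevel sets and a unique minimizer $x_*$.
We set
\[
\kappa=\mu/L,\qquad \mu_\eps=(1-\eps)\mu,\qquad L_\eps=(1+\eps)L,
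\]
and let $\A$ be the set of self-adjoint operators $A$ with $\mu I\preceq A\preceq LI$.
We use the following classical mean value property (compare \cite[Chapter 1]{Polyak}).

\begin{lemma}\label{lem:A}
If $f\in\F(D)$ and $x,y\in D$, then $g(x)-g(y)=A(x-y)$ for some $A\in\A$.
\end{lemma}
\begin{proof}
If $f$ is $C^2$, its Hessians lie in $\A$, and we take their average over the segment $[x,y]$.
In general, convolve $f$ with smooth probability densities whose supports shrink to $\{0\}$.
The resulting smooth functions are averages of translates of $f$, so they have the same constants $\mu,L$ near $[x,y]$, and their gradients converge to $g$ there.
They yield operators $A_k$ in the compact set $\A$, and we take a limit point.
\end{proof}

Define $\theta,\varphi\in[0,\pi/2)$ by $\sin\theta=\eps$ and $\sin\varphi=\frac{1-\kappa}{1+\kappa}$, so that $\cos\varphi=\frac{2\sqrt\kappa}{1+\kappa}$.
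Every $A\in\A$ satisfies $\|\frac{2}{L+\mu}A-I\|\le\sin\varphi$.
Hence \eqref{eq:cone} gives
\begin{equation}\label{eq:angles}
\angle(d,g_0)\le\theta,\qquad\qquad \angle(Au,u)\le\varphi\quad(A\in\A,\ u\neq0).
\end{equation}
The second bound is the well-known geometric form of the Kantorovich inequality; see \cite{Gus68}.

\section{A maximum principle for gradient steps}\label{sec:max}
The following lemma holds for every choice of inner product.
On a first reading one may take $D=\R^n$, in which case the hypothesis $T(S)\subseteq D$ is automatic.

\begin{lemma}\label{lem:max}
Let $f$ be convex and differentiable on an open convex set $D$, with minimizer $x_*$.
Let $x_0\in D$, and suppose that $S=\{x\in D: f(x)\le f(x_0)\}$ is compact.
Let $\gamma>0$, and suppose that $T(x)=x-\gamma g(x)$ is $\rho$-Lipschitz on $D$, with $T(S)\subseteq D$. Then
\[
f(T(x_0))-f(x_*)\le\rho^2\bigl(f(x_0)-f(x_*)\bigr).
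\]
\end{lemma}
\begin{proof}
We may assume $f(x_*)=0$.
Fix $c>\rho^2$, let $z$ maximize the continuous function $\Phi=f\circ T-cf$ on $S$, and put $v=g(z)$. Then
\[
\|g(T(z))\|=\tfrac1\gamma\|T(z)-T(T(z))\|\le\tfrac\rho\gamma\|z-T(z)\|=\rho\|v\|.
\]
Suppose $v\ne0$, and let $z_t=z-tv$ for small $t>0$.
We have $f(z_t)=f(z)-t\|v\|^2+o(t)$, so $z_t\in S$.
By convexity and the Cauchy--Schwarz inequality,
\[
f(T(z_t))-f(T(z))\ \ge\ -\|g(T(z))\|\,\|T(z_t)-T(z)\|\ \ge\ -\rho\|v\|\cdot\rho t\|v\|.
\]
Thus $\Phi(z_t)-\Phi(z)\ge(c-\rho^2)t\|v\|^2+o(t)>0$, contrary to the choice of $z$.

So $v=0$, which means that $T(z)=z$ and $f(z)=0$.
Therefore $\Phi(x_0)\le\Phi(z)=0$. Now let $c\downarrow\rho^2$.
\end{proof}

Inexact directions are handled by the change of inner product from \cite{UV22}.

\begin{corollary}\label{cor:value}
Let $f\in\F(\R^n)$, let $d$ be as in \eqref{eq:step}, and let $\gamma\ge0$. Then
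\[
f(x_0-\gamma d)-f(x_*)\le\rho(\gamma)^2\bigl(f(x_0)-f(x_*)\bigr),
\qquad \rho(\gamma):=\max\{1-\gamma\mu_\eps,\ \gamma L_\eps-1\}.
\]
\end{corollary}
\begin{proof}
We may assume $\gamma>0$. Take $B$ from Lemma \ref{lem:B}.
In the inner product $\langle\cdot,B^{-1}\cdot\rangle$, the gradient step is $T(x)=x-\gamma Bg(x)$, and $T(x_0)=x_0-\gamma d$.
For any $x,y$, Lemma \ref{lem:A} gives $A\in\A$ with
\[
B^{-1/2}\bigl(T(x)-T(y)\bigr)=\bigl(I-\gamma B^{1/2}AB^{1/2}\bigr)B^{-1/2}(x-y).
\]
Since $\mu_\eps I\preceq\mu B\preceq B^{1/2}AB^{1/2}\preceq LB\preceq L_\eps I$, the map $T$ is $\rho(\gamma)$-Lipschitz in the new norm.
Apply Lemma \ref{lem:max} in the new inner product.
\end{proof}

\section{Error bounds}\label{sec:bounds}

\subsection{Exact line search}
We can now prove the main theorem.

\begin{theorem}[Theorem 5.1 in \cite{KGT20}]\label{thm:ELS}
Let $f\in\F(\R^n)$, and let $x_1$ be given by \eqref{eq:step} with exact line search. Then
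\begin{equation}\label{eq:f}
f(x_1)-f(x_*)\le\left(\frac{1-\kappa+\eps(1+\kappa)}{1+\kappa+\eps(1-\kappa)}\right)^2\bigl(f(x_0)-f(x_*)\bigr).
\end{equation}
If $\eps\le\frac{2\sqrt\kappa}{1+\kappa}$, then also
\begin{equation}\label{eq:gx}
\|g_1\|\le\sigma\|g_0\|\quad\text{and}\quad\|x_1-x_*\|\le\sigma\|x_0-x_*\|,
\qquad\text{where}\quad\sigma=\eps+\sqrt{1-\eps^2}\,\frac{1-\kappa}{2\sqrt\kappa}.
\end{equation}
\end{theorem}
\begin{proof}
Exact line search does at least as well as the step size $\bar\gamma=2/(L_\eps+\mu_\eps)$.
Since $\rho(\bar\gamma)=\frac{L_\eps-\mu_\eps}{L_\eps+\mu_\eps}$ is the fraction in \eqref{eq:f}, Corollary \ref{cor:value} proves \eqref{eq:f}.

For \eqref{eq:gx} we may assume $x_1\ne x_*$, so that $g_1\neq0$.
The condition on $\eps$ says that $\theta+\varphi\le\pi/2$, and
\[
\sigma=\sin\theta+\cos\theta\tan\varphi=\frac{\sin(\theta+\varphi)}{\cos\varphi}.
\]
Let $u_0,u_1,w$ be nonzero vectors such that $u_0-u_1$ is a multiple of $w$.
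Then $u_0$ and $u_1$ have the same projection onto $w^\perp$, which gives the law of sines
\[
\|u_1\|\sin\angle(u_1,w)=\|u_0\|\sin\angle(u_0,w).
\]
Consequently $\|u_1\|\le\sigma\|u_0\|$ whenever
\begin{equation}\label{eq:triangle}
\angle(u_0,w)\le\theta+\varphi\qquad\text{and}\qquad\bigl|\angle(u_1,w)-\tfrac\pi2\bigr|\le\varphi.
\end{equation}
We know that $\angle(g_0,d)\le\theta$ and $\angle(g_1,d)=\pi/2$.
By the triangle inequality for angles, \eqref{eq:triangle} therefore holds for both of the following choices.
\begin{itemize}
\item \emph{Gradient norm.} Lemma \ref{lem:A} gives $g_0-g_1=\gamma Ad$ with $A\in\A$.
Take $u_i=g_i$ and $w=Ad$. Here $\angle(w,d)\le\varphi$ by \eqref{eq:angles}.
\item \emph{Distance.} Take $u_i=x_i-x_*$ and $w=d$.
Lemma \ref{lem:A} gives $g_i=A_iu_i$ with $A_i\in\A$, so $\angle(u_i,g_i)\le\varphi$ for $i=0,1$ by \eqref{eq:angles}.\qedhere
\end{itemize}
\end{proof}

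The arXiv text of \cite{KGT20} prints $\eps(1-\kappa)$ in the numerator of \eqref{eq:f}, in place of $\eps(1+\kappa)$.
This is a misprint: the inequality is imported there from \cite{KGT17}, whose Theorem 5.1 has the constant in \eqref{eq:f}.
Appendix \ref{app:example} shows that \eqref{eq:f} can hold with equality, so the printed version fails for every $\eps>0$.
The gradient bound is also attained \cite[Appendix A]{KGT20}.

The restriction on $\eps$ serves only to keep $\theta+\varphi$ in the range where the sine increases.
For larger $\eps<1$, the estimate $\sin\angle(u_0,w)\le1$ gives \eqref{eq:gx} with $1/\cos\varphi$ in place of $\sigma$.

We turn to restricted domains.
Theorem 5.2 of \cite{KGT20} extends \eqref{eq:gx} to $C^2$ functions on an open convex set that contains the initial sublevel set.
It omits \eqref{eq:f}, because the interpolation inequalities can fail on open convex sets \cite{Drori18}.
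Our proof does not use those inequalities, and it gives all three bounds.

\begin{theorem}\label{thm:D}
Let $D$ be open and convex, $f\in\F(D)$ and $x_0\in D$.
If $S=\{x\in D:f(x)\le f(x_0)\}$ is closed in $\R^n$, then the conclusions of Theorem \ref{thm:ELS} hold, with the line search taken over $D$.
\end{theorem}
\begin{proof}
By strong convexity $S$ is bounded, hence compact, so $x_*$ and $x_1$ exist.
As $D$ is open, $g(x_*)=0$ and $\langle g_1,d\rangle=0$.
The earlier proofs then apply unchanged, once we check that $T(x)=x-\bar\gamma Bg(x)$ maps $S$ into $D$.

Let $x\in S$ and $v=g(x)$; we may assume $v\ne0$.
Let $\tau$ be the largest $t$ with $x-tBv\in S$.
Then $\tau>0$, since $\langle v,Bv\rangle>0$.
Also $f(x-\tau Bv)=f(x_0)$, since $D$ is open and $\tau$ is maximal.
The $L$-Lipschitz continuity of $g$, together with $B^2\preceq(1+\eps)B$, now gives
\[
0\le f(x-\tau Bv)-f(x)\le-\tau\langle v,Bv\rangle+\tfrac L2\tau^2\|Bv\|^2
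\le\tau\bigl(\tfrac12\tau L_\eps-1\bigr)\langle v,Bv\rangle .
\]
Thus $\tau\ge2/L_\eps>\bar\gamma$, and $T(x)\in S$ because $S$ is convex.
\end{proof}

\subsection{Fixed step sizes}
With a fixed step, the gradient and distance bounds come from one estimate on an operator and its adjoint.

\begin{theorem}[Theorem 5.3 in \cite{KGT20}]\label{thm:FS}
Let $f\in\F(\R^n)$, and let $x_1$ be given by \eqref{eq:step} with
\[
\eps\le\frac{2\mu}{L+\mu},\qquad 0\le\gamma\le\frac{2\mu-\eps(L+\mu)}{(1-\eps)\mu(L+\mu)}.
\]
Then, with $r=1-(1-\eps)\mu\gamma$,
\[
f(x_1)-f(x_*)\le r^2\bigl(f(x_0)-f(x_*)\bigr),\qquad
\|g_1\|\le r\|g_0\|,\qquad \|x_1-x_*\|\le r\|x_0-x_*\|.
\]
\end{theorem}
\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
\|u-\gamma Au\|+\gamma\eps\|Au\|\le r\qquad(A\in\A,\ \|u\|=1).
\end{equation}
Put $a=1-\gamma\mu$ and $s=\|Au\|\ge\mu$.
The upper bound on $\gamma$ is equivalent to $\frac{2}{L+\mu}-\gamma\ge\eps a/\mu$.
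It also implies $a\ge0$, with $a>0$ if $L>\mu$.
If $L=\mu$, then \eqref{eq:claim} is an equality, so assume $L>\mu$.
From $(A-\mu I)(LI-A)\succeq0$ we get $(L+\mu)\langle u,Au\rangle\ge s^2+\mu L$.
Using this and then $s^2-\mu^2\ge2\mu(s-\mu)\ge0$, we find
\[
\|u-\gamma Au\|^2\le a^2-\gamma\Bigl(\frac{2}{L+\mu}-\gamma\Bigr)(s^2-\mu^2)\le a^2-2a\gamma\eps(s-\mu).
\]
Hence
\[
\|u-\gamma Au\|\le\frac{a^2+\|u-\gamma Au\|^2}{2a}\le a-\gamma\eps(s-\mu)=r-\gamma\eps s,
\]
which is \eqref{eq:claim}.

With $B$ from Lemma \ref{lem:B}, the claim gives $\|I-\gamma BA\|\le r$ for all $A\in\A$.
Taking adjoints gives $\|I-\gamma AB\|\le r$.
By Lemma \ref{lem:A}, there are $A,A'\in\A$ with
\[
g_1=(I-\gamma AB)g_0,\qquad x_1-x_*=(I-\gamma BA')(x_0-x_*),
\]
and the last two bounds follow.
Finally, \eqref{eq:claim} with $A=LI$ shows that $\gamma L_\eps-1\le r$.
So $\rho(\gamma)=r$, and the first bound is Corollary \ref{cor:value}.
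\end{proof}

As noted in \cite{KGT20}, all three bounds are attained by $f(x)=\frac\mu2\|x\|^2$ with $d=(1-\eps)g_0$.

The same proof gives the local version \cite[Theorem 5.4]{KGT20}.
Suppose that $f\in\F(D)$ has minimizer $x_*$, and that $D$ contains the open ball of radius $2\|x_0-x_*\|$ about $x_0$.
The distance bound uses Lemma \ref{lem:A} only at $x_0$ and $x_*$, so it remains valid.
Since $r<1$ unless $\gamma=0$, it places $x_1$ in that ball, and the gradient bound then follows as well.

\section{Concluding remarks}
The constants in Theorem \ref{thm:ELS} have direct interpretations.
The factor for function values is the squared Lipschitz constant of a gradient step in a suitable norm, and the factor $\sigma$ is a ratio of two sines.
The analysis of inexact Newton and interior point methods in \cite{KGT20} relies on performance estimation only through Theorem 5.4 there, so the argument of Section 5.2 can replace that part of it.
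The distance bound in \eqref{eq:gx} is not tight in general, as observed in \cite{KGT20}, and we have not tried to sharpen it.

\begin{thebibliography}{99}

\bibitem{BT26}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor.
Finding simple proofs for first-order optimization.
arXiv:2607.08753, 2026.

\bibitem{DS21}
A.~Daniilidis and D.~Salas.
Determination of functions by metric slopes.
arXiv:2109.13721, 2021.

\bibitem{Drori18}
Y.~Drori.
On the properties of convex functions over open sets.
arXiv:1812.02419, 2018.

\bibitem{DT14}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
\emph{Mathematical Programming}, 145(1--2):451--482, 2014.

\bibitem{Gannot}
O.~Gannot.
A frequency-domain analysis of inexact gradient methods.
arXiv:1912.13494, 2019.

\bibitem{Gus68}
K.~Gustafson.
The angle of an operator and positive operator products.
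\emph{Bulletin of the American Mathematical Society}, 74:488--492, 1968.

\bibitem{KGT17}
E.~de Klerk, F.~Glineur, and A.B.~Taylor.
On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions.
\emph{Optimization Letters}, 11(7):1185--1199, 2017.

\bibitem{KGT20}
E.~de Klerk, F.~Glineur, and A.B.~Taylor.
Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation.
\emph{SIAM Journal on Optimization}, 30(3):2053--2082, 2020. arXiv:1709.05191.

\bibitem{Polyak}
B.T.~Polyak.
\emph{Introduction to Optimization}.
Optimization Software, New York, 1987.

\bibitem{THG17}
A.B.~Taylor, J.M.~Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
\emph{Mathematical Programming}, 161(1--2):307--345, 2017.

\bibitem{THG18}
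A.B.~Taylor, J.M.~Hendrickx, and F.~Glineur.
Exact worst-case convergence rates of the proximal gradient method for composite convex minimization.
\emph{Journal of Optimization Theory and Applications}, 178(2):455--476, 2018.

\bibitem{UV22}
A.~Uschmajew and B.~Vandereycken.
A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions.
\emph{Journal of Optimization Theory and Applications}, 194(1):364--373, 2022. arXiv:2106.08020.

\end{thebibliography}

\appendix
\section{A worst-case example for the function value bound}\label{app:example}
The following is a version of \cite[Example 5.2]{KGT17}.
On Euclidean $\R^2$, let $f(\xi_1,\xi_2)=\frac12(\mu\xi_1^2+L\xi_2^2)$, and take
\[
p=(\mu\mu_\eps)^{-1/2},\qquad q=(LL_\eps)^{-1/2},\qquad x_0=(p,q),\qquad d=(\mu_\eps p,\,L_\eps q).
\]
Then $d-g_0=\eps(-\mu p,Lq)$ has norm $\eps\|g_0\|$.
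With $\bar\gamma=2/(L_\eps+\mu_\eps)$ and $\bar\rho=\rho(\bar\gamma)$, we have $x_0-\bar\gamma d=\bar\rho\,(p,-q)$.
The inner product of $d$ with the gradient at this point is $\bar\rho\,(\mu\mu_\eps p^2-LL_\eps q^2)=0$.
Exact line search therefore returns $x_1=\bar\rho\,(p,-q)$, and $f(x_1)=\bar\rho^{\,2}f(x_0)$.
So \eqref{eq:f} holds with equality, for all $0<\mu\le L$ and $\eps\in[0,1)$.

\end{document}
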